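# Completion by Sparse Self-Expression: Projection Squares the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Subspace Clustering (SSC) has two elementary variants for incomplete data. ZF-SSC fills the missing entries with zeros, and PZF-SSC in addition projects the data onto the observed coordinates of the point being expressed. Tsakiris and Vidal regard the term deleted by this projection as an artifact. We ask what that term computes once it is no longer penalized, and show that it computes the missing entries, with no separation assumption on the subspaces. Let the subspaces have dimension $d$ in $\mathbb R^D$, let each entry be observed with probability $p$, and put $\theta=d/(p^2D)$. For random points and a polynomial range of parameters, we prove that the best squared completion error is $\theta$ for PZF-SSC and $\sqrt\theta$ for ZF-SSC, up to logarithmic factors. The lower bounds hold simultaneously for every regularization parameter and every rescaling of the output. This separates the two methods themselves, whereas earlier comparisons concerned sufficient conditions.

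## 1 INTRODUCTION

Data drawn from a union of low-dimensional subspaces are self-expressive: each point is a linear combination of other points of its subspace. Sparse Subspace Clustering (SSC) [2] finds such combinations by $\ell_1$ minimization and reads the clusters from their supports. When entries are missing, one may apply it to the zero-filled data (ZF-SSC), or first project those data onto the observation pattern of the point being expressed (PZF-SSC) [3].

Experiments favor the projection [3], [5]. Tsakiris and Vidal [1] explain this by observing that the point being expressed is complete with respect to the projected subspaces. They prove that both methods select only correct neighbors when the missing fraction is of order $1/d$, with a better constant for PZF-SSC. A similar guarantee for ZF-SSC is in [4]. These are sufficient conditions, so they do not show that ZF-SSC does worse. For the equality-constrained versions, this limitation is pointed out in [5]. Moreover, all of these analyses concern only the support of the solution.

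Our starting point is the identity by which [1] motivates the projection. The two objectives differ by the squared norm of one vector, the part of the self-expression that falls on the unobserved coordinates. ZF-SSC pushes this vector toward zero, and PZF-SSC leaves it free. *What does it equal when it is left free?*

We show that it approximates the missing part of the point, with squared error about $\theta=d/(p^2D)$ (Theorems 1 and 2). The subspaces may intersect or nearly coincide, the data matrix may have full rank, and the missing fraction may tend to one. For ZF-SSC the same vector approximates $p$ times the missing part. After rescaling, its squared error is about $\sqrt\theta$, and no tuning improves this (Theorems 3 and 4). Thus the projection squares the error (Theorem 5).

The main new tool is Lemma 1. It says that a feasible dual vector lying close to a fixed low-dimensional subspace has few active constraints. If ZF-SSC completes a point accurately, its dual vector is close to such a subspace. It then uses too few neighbors to average out their missing entries.

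In §1.1 we fix notation, and in §2 we review the two methods and related work. The main results are in §3, and §4 treats the elastic net. Proofs are in §5, and the Appendix collects the probabilistic tools.

### 1.1 Notation and Main Objects

We write $\|\cdot\|$ for the Euclidean norm, and $u_I$ for the vector $u$ with its coordinates outside $I$ set to zero. We put $L:=\log(ND)$ and assume that $L$ exceeds a constant.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $(ND)^{-K}$, where $K$ is any constant fixed in advance. Constants $C$, and those hidden in $\lesssim$, depend only on $K$. Results are stated for one point and extend to all points by a union bound.

**Definition 1.** We use the following objects.

1. **The complete data.** $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$ has unit columns. The point being expressed is $x:=x_1$, and $Y:=[x_2,\dots,x_N]$.
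2. **The coherence.** $\mu$ is a number such that all entries satisfy $|X_{ij}|\le\nu:=\sqrt{\mu/D}$.
3. **The observation pattern.** $X_{ij}$ is observed when $\xi_{ij}=1$. The $\xi_{ij}$ are independent Bernoulli variables of mean $p\le1/2$, independent of $X$.
4. **The projections.** $\Omega:=\{i:\xi_{i1}=1\}$. $P$ is the coordinate projection onto $\Omega$, and $Q$ is the one onto its complement.
5. **The zero-filled data.** $A=[a_2,\dots,a_N]$ has entries $\xi_{ij}X_{ij}$. Its centered version is $Z:=A-pY$.
6. **The dual polytope.** $\mathcal K:=\{v:\|A^\top v\|_\infty\le1\}$. For $v\in\mathcal K$, $s(v)$ is the number of $j$ with $|\langle a_j,v\rangle|=1$.

The patterns in [1] are arbitrary. Completion requires some assumption on them, since a coordinate that is never observed cannot be recovered.

## 2 Review of Self-Expression with Missing Entries

### 2.1 The Two Methods (ZF-SSC, PZF-SSC)

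For $\lambda>0$, the two methods solve

$$\text{ZF-SSC:}\qquad \min_c\ \|c\|_1+\tfrac\lambda2\|Px-Ac\|^2,\tag{1}$$

$$\text{PZF-SSC:}\qquad \min_c\ \|c\|_1+\tfrac\lambda2\|Px-PAc\|^2.\tag{2}$$

The identity from [1] is

$$\|Px-Ac\|^2=\|Px-PAc\|^2+\|QAc\|^2 .$$

We study $QAc$ as an estimate of the missing part $Qx$. Since ZF-SSC shrinks this vector, a fair comparison must allow it to be rescaled.

**Definition 2 (Best completion error).** For each method, let

$$\mathcal E:=\inf\big\{\|Q(x-tAc)\|^2:\ \lambda>0,\ c\text{ optimal at }\lambda,\ t\in\mathbb R\big\}.$$

We write $\mathcal E_{\rm ZF}$ and $\mathcal E_{\rm PZF}$.

Here $\lambda$ and $t$ may depend even on the missing entries. Our upper bounds use explicit values of both.

**Definition 3 (Random model).** Fix $d$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_n$ whose orthogonal projectors have all diagonal entries in $[d/(2D),\,2d/D]$. The points are independent, each uniform on the unit sphere of its subspace. $\mathcal S_1$ receives $x$ and $M$ further points. Put

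$$\theta:=\frac{d}{p^2D}.$$

The relative position of the subspaces is unrestricted. Uniformly random subspaces, as in [1], satisfy the diagonal condition w.h.p. when $d\ge CL$ (Lemma 6). Note that $p^2D$ is the expected number of coordinates observed in both of two given points.

### 2.2 Completion and Regression with Incomplete Data

Imputing entries from a self-expression is an established practice. It appears with a fully observed dictionary in [7], and within joint or alternating schemes in [8], [9]. We know of no earlier completion guarantee for the single convex programs (1) and (2).

Eriksson, Balzano and Nowak [6] complete unions of subspaces exactly from $O(d\log^2D)$ entries per column. They assume a separation condition, and their number of columns is exponential in $d$ and superpolynomial in $D$ when $p\to0$. Our guarantees are approximate and need more entries per column. They need no separation, and only about $d/p$ points per subspace for a fixed accuracy.

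Problem (2) is a regression with zero-imputed covariates. Ayme et al. [10] show that zero imputation acts as a ridge penalty, and the term $\|w\|^2/p$ in (3) below is this effect. The Lasso on imputed designs is analyzed in [11] under restricted eigenvalue conditions on the design.

It is also known that nearly noiseless regression admits faster rates than noisy regression [12], and that specially constructed designs force the Lasso to be slow for every $\lambda$ [13]. Neither fact gives our results. Bounds that use only the size of the entries of $A$ yield $d/(p^3D)$ in place of $d/(p^2D)$, and our lower bound holds for every arrangement in Definition 3.

## 3 Completion Theory for Incomplete Data

We treat PZF-SSC in §3.1 and ZF-SSC in §3.2, first for fixed data and then under the random model. We compare them in §3.3.

For fixed data, we assume that some vector $w$, independent of the observation pattern, and some numbers $B\ge1$ and $\alpha$ satisfy

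$$\|w\|_1\le B,\qquad \|x-Yw\|^2+\frac{\|w\|^2}{p}\le\alpha,\qquad p^2D\ge C\mu L^2.\tag{3}$$

We put $\tau:=\mu B^2/(p^2D)$. Thus $x$ must have an approximate self-expression that is spread over many points. The remaining columns need only be incoherent.

For the lower bounds we use the condition

$$L^3\le d\le p^2D/L^3,\qquad M\ge DL^2.\tag{4}$$

### 3.1 PZF-SSC Theory

**Theorem 1 (PZF-SSC, fixed data).** Assume (3) and let $\lambda=B/\big(p^2(\alpha+L\tau)\big)$. Then w.h.p. every solution $c$ of (2) satisfies

$$\|x-Ac\|^2\lesssim L^2\alpha+L^3\tau\Big(1+\frac{\mu L^2}{p^3D}\Big).$$

The error is measured on all $D$ coordinates, although (2) sees only about $pD$ of them. The solution need not be subspace preserving.

**Theorem 2 (PZF-SSC, probabilistic).** Consider the model of Definition 3.

(i) If $p^2D\ge L^4$ and $M\ge dL^2$, there is a $\lambda$ depending only on $d,D,M,N,p$ such that w.h.p. every solution of (2) satisfies

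$$\|x-Ac\|^2\lesssim L^2\frac{d}{pM}+L^4\theta\Big(1+\frac{L^3}{p^3D}\Big).$$

(ii) If (4) holds and $p\le L^{-5}$, then w.h.p. $\mathcal E_{\rm PZF}\gtrsim L^{-3}\theta$.

### 3.2 ZF-SSC Theory

The target of (1) is $Px=px+(Px-px)$. It is a scaled copy of $x$ plus a centered perturbation whose norm is typically at least as large.

**Theorem 3 (ZF-SSC, fixed data).** Assume (3) and let $1/\lambda=Cp\nu\sqrt L$. Then w.h.p. every solution $c$ of (1) satisfies

$$\|x-Ac/p\|^2\lesssim\alpha+\sqrt{L\tau}.$$

This follows from the standard slow-rate argument for the Lasso (see [13]). The next theorem shows that the square root cannot be removed.

**Theorem 4 (ZF-SSC, probabilistic).** Consider the model of Definition 3.

(i) If $p^2D\ge L^4$ and $M\ge dL^2$, there is a $\lambda$ depending only on $D,N,p$ such that w.h.p. every solution of (1) satisfies

$$\|x-Ac/p\|^2\lesssim\frac d{pM}+L\sqrt\theta .$$

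(ii) If (4) holds and $p\le L^{-5}$, then w.h.p. $\mathcal E_{\rm ZF}\gtrsim L^{-6}\sqrt\theta$.

(iii) If (4) holds, then for any $p\le1/2$, w.h.p. $\|x-tAc\|^2\gtrsim L^{-6}\sqrt\theta$ for all $\lambda>0$, all solutions $c$ of (1) and all $t\in\mathbb R$.

### 3.3 A Comparison of the Two Completion Errors

Under (4) we have $d/(pM)\le\theta\le1$. Theorems 2 and 4 therefore give our main result.

**Theorem 5 (Projection squares the error).** In the model of Definition 3, assume (4) and $LD^{-1/3}\le p\le L^{-5}$. Then w.h.p.

$$L^{-3}\,\theta\lesssim\mathcal E_{\rm PZF}\lesssim L^4\,\theta,\qquad\qquad L^{-6}\sqrt\theta\lesssim\mathcal E_{\rm ZF}\lesssim L\sqrt\theta .$$

For example, take $d=D^{1/4}$, $p=D^{-1/4}$, $M=D^2$ and $N$ polynomial in $D$. Then

$$\mathcal E_{\rm PZF}=D^{-1/4+o(1)},\qquad \mathcal E_{\rm ZF}=D^{-1/8+o(1)}.$$

Within the range of the theorem, reaching squared error $\delta$ takes about $\sqrt{dD/\delta}$ entries per point with the projection, and about $\sqrt{dD}/\delta$ without it.

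The proofs explain the gap. Ignore logarithms, and suppose that a solution uses $s$ neighbors.

- For either method, the missing entries of the neighbors cause an error of at least $d/(ps)$.
- For ZF-SSC, using $s$ neighbors also forces an error of at least $s/(pD)$, because the artificial zeros of the target take part in selecting them.

ZF-SSC therefore does best at $s\approx\sqrt{dD}$, with error $\sqrt\theta$. The target of PZF-SSC contains no artificial zeros, and the method can use $s\approx pD$ neighbors, with error $\theta$. In this way the completeness of the projected point, identified in [1], changes an exponent.

## 4 A Result for the Elastic Net

It is suggested in [1] that the projection may benefit other self-expressive methods. For the elastic net [14], whose projected form is used in [9], we obtain the fast rate without the factor involving $p^3D$.

**Theorem 6 (Projected elastic net, fixed data).** Under the assumptions of Theorem 1, and with the same $\lambda$, w.h.p. the minimizer of

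$$\|c\|_1+\tfrac\lambda2\big(\|Px-PAc\|^2+p^2\|c\|^2\big)$$

satisfies $\|x-Ac\|^2\lesssim L\alpha+L^3\tau$.

In the setting of Theorem 2(i), this bound becomes $Ld/(pM)+L^4\theta$.

## 5 Proofs

We begin with three lemmas. The first drives the lower bounds. Its proof combines the perceptron argument [15] and sample compression [16] with an anti-concentration estimate.

**Lemma 1 (Few active constraints).** In the model of Definition 3, assume (4), and let $\mathcal V\subset\mathbb R^D$ be a fixed subspace. Then w.h.p. every $v\in\mathcal K$ with $\|v\|\le D$ satisfies

$$s(v)\lesssim L(1+\dim\mathcal V)+pL^3\operatorname{dist}(v,\mathcal V)^2 .$$

*Proof.* By Lemma 6, w.h.p. all entries satisfy $X_{ij}^2\le CL/D$. Chernoff's bound then gives, w.h.p., $\|a_j\|^2\le2p$ for all $j$. Put $h=1/L$.

*Step 1: anti-concentration.* We claim that for every fixed $v'$ and every $j$,

$$\mathbb P\big[|\langle a_j,v'\rangle|\ge1-h\big]\le C\,\mathbb P\big[|\langle a_j,v'\rangle|>1+h\big]+1/N.\tag{5}$$

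Given the pattern of column $j$, the variable $\langle a_j,v'\rangle$ is distributed as a multiple of one coordinate $\gamma$ of a uniform point on $\mathbb S^{d-1}$. The density of $\gamma$ is $\varphi(r)\propto(1-r^2)^{(d-3)/2}$.

Let $r_0=2\sqrt{L/d}$ and $\beta=(1+h)/(1-h)$. Lemma 6 gives $\mathbb P[|\gamma|>r_0]\le1/N$. For $|r|\le r_0$,

$$\varphi(r)/\varphi(\beta r)\le\exp\big(d(\beta^2-1)r_0^2\big)\lesssim1 .$$

Hence $\mathbb P[r\le|\gamma|\le r_0]\lesssim\mathbb P[|\gamma|>\beta r]$ for every $r>0$. Averaging over the pattern proves (5).

*Step 2: a union bound.* Fix an $(h/2)$-net of the ball of radius $D$ in $\mathcal V$, of size at most $e^{CL\dim\mathcal V}$. A *code of length $T$* consists of a net point $v_0$ and signed indices $(\sigma_1,j_1),\dots,(\sigma_T,j_T)$. It represents the vector

$$v'=v_0+\frac h{4p}\sum_{k\le T}\sigma_ka_{j_k}.$$

Put $H=C'L(1+\dim\mathcal V+T)$. Condition on the columns named in the code, which fixes $v'$. Let $\pi$ be the sum of $\mathbb P[|\langle a_j,v'\rangle|>1+h]$ over the other columns, which are independent.

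If $\pi\ge H$, then some column has $|\langle a_j,v'\rangle|>1+h$, except with probability $e^{-H}$. If $\pi<H$, then by (5) and Chernoff's bound at most $CH$ unnamed columns have $|\langle a_j,v'\rangle|\ge1-h$, except with probability $e^{-H}$.

There are at most $e^{CL(\dim\mathcal V+T)}$ codes of length $T$. For $C'$ large, w.h.p. every code of every length therefore satisfies

$$\|A^\top v'\|_\infty\le1+h\ \Longrightarrow\ \#\{j:|\langle a_j,v'\rangle|\ge1-h\}\lesssim L(1+\dim\mathcal V+T).\tag{6}$$

*Step 3: encoding $v$.* Choose $v_0$ within $h/2$ of the projection of $v$ onto $\mathcal V$. Let $e$ be the component of $v$ orthogonal to $\mathcal V$. While some $j$ has $|\langle a_j,e\rangle|>h/2$, subtract $\frac h{4p}\operatorname{sign}\langle a_j,e\rangle\,a_j$ from $e$. Each step decreases $\|e\|^2$ by at least

$$\frac{h^2}{4p}-\frac{h^2}{16p^2}\,2p=\frac{h^2}{8p}.$$

The process stops after $T\le8pL^2\operatorname{dist}(v,\mathcal V)^2$ steps, and the resulting code has $\|A^\top(v-v')\|_\infty\le h$. Since $v\in\mathcal K$, the premise of (6) holds. Every constraint active at $v$ is counted in its conclusion. ∎

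In the next two lemmas $X$ and a set of rows $I$ are fixed. For $b>0$, define

$$\mathcal Y_b:=\{y:\ y=y_I,\ \|y\|\le1,\ \|y\|_\infty\le b\},\qquad\Delta_b:=\nu\big(\sqrt{pL}+bL\big).$$

For fixed $c$ and $y\in\mathcal Y_b$, the sum $\langle y,Zc\rangle=\sum_{i,j}(\xi_{ij}-p)X_{ij}y_ic_j$ has independent centered terms. They are bounded by $\nu b\|c\|_\infty$, and the variance of the sum is at most $p\nu^2\|c\|^2$.

Let $F$ be the maximum of this sum over a fixed nonempty compact subset of $\mathcal Y_b$. By Lemma 5, with probability at least $1-2e^{-u}$,

$$|F-\mathbb EF|\le\tfrac12\mathbb EF+C\nu\big(\sqrt{pu}\,\|c\|+bu\|c\|_\infty\big).\tag{7}$$

**Lemma 2 (Upper estimate).** Suppose $\|(x_j)_I\|^2\le2\kappa$ for all $j$, and fix $b>0$. Then w.h.p., for all $c$,

$$\max_{y\in\mathcal Y_b}\langle y,Zc\rangle\lesssim\sqrt{p\kappa L}\,\|c\|+\Delta_b\|c\|_1 .$$

*Proof.* For fixed $c$, the maximum has expectation at most $\mathbb E\|(Zc)_I\|\le\sqrt{2p\kappa}\,\|c\|$. Apply (7) with $u=CsL$ to every vector with $s$ entries equal to $\pm1$ and the rest zero. By a union bound, w.h.p. the maximum is $\lesssim\sqrt{p\kappa s}+s\Delta_b$ for all such vectors and all $s$.

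A general $c$ equals $\int_0^\infty\operatorname{sign}(c)\mathbf 1_{\{|c|>r\}}\,dr$. Let $s_r=\#\{j:|c_j|>r\}$, and let $c_1^*\ge c_2^*\ge\cdots$ be the ordered absolute values of the entries. Then

$$\int_0^\infty s_r\,dr=\|c\|_1,\qquad\int_0^\infty\sqrt{s_r}\,dr\le\sum_k\frac{c_k^*}{\sqrt k}\lesssim\sqrt L\,\|c\|.$$

The maximum is a seminorm in $c$, so the claim follows. ∎

The next lemma shows that a combination of zero-filled columns can approximate $x$ only if its coefficients are spread out. It assumes nothing about correlations between the columns.

**Lemma 3 (Lower estimate).** Suppose $\kappa/2\le\|(x_j)_I\|^2\le2\kappa$ for all $j\in[N]$, where $\kappa\le1$ and $p\kappa\ge C\nu^2L$. Then w.h.p., for all $c$,

$$p\kappa\|c\|^2\lesssim L\,\|(x-Ac)_I\|^2+\frac{L^2\nu^2}{p}\Big(1+\frac{L^2\nu^2}{p^2\kappa}\Big)\big(1+p\|c\|_1\big)^2 .$$

*Proof.* For a large constant $C_1$, put $b=C_1\nu\sqrt{L/(p\kappa)}$ and

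$$\mathcal Y:=\big\{y\in\mathcal Y_b:\ \|X^\top y\|_\infty\le C_1\nu\sqrt{L/p}\big\}.$$

For $z$ supported on $I$, let $F(c,z):=\max\{\langle y,Zc\rangle:\ y\in\mathcal Y,\ y\perp z\}$. Note that $F\ge0$.

*Step 1: for fixed $c$ and $z$, $\mathbb EF(c,z)\gtrsim\sqrt{p\kappa}\,\|c\|$.* Take $\|c\|=1$. The coordinates of $(Zc)_I$ are independent, and their variances $\sigma_i^2\le\nu^2$ sum to at least $p\kappa/4$. Their fourth moments are at most $3\sigma_i^4+\nu^2\sigma_i^2\le4\nu^2\sigma_i^2$. By Chebyshev's inequality, $\|(Zc)_I\|^2\ge p\kappa/8$ with probability at least $3/4$.

For any fixed $f$, Hoeffding's inequality gives $|\langle f,Zc\rangle|\lesssim\nu\sqrt L\,\|f\|$ w.h.p. Let $q$ be the projection of $(Zc)_I$ onto $z^\perp$. Apply the inequality to $z$, and to the projections onto $z^\perp$ of the coordinate vectors in $I$ and of the vectors $(x_j)_I$. With probability at least $1/2$ we obtain

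$$\|q\|^2\ge p\kappa/16,\qquad\|q\|_\infty\lesssim\nu\sqrt L,\qquad\|X^\top q\|_\infty\lesssim\nu\sqrt{\kappa L}.$$

On this event $q/\|q\|\in\mathcal Y$, so $F(c,z)\ge\|q\|\ge\sqrt{p\kappa}/4$.

*Step 2: a union bound.* Call a vector a *grid vector* if its entries lie in $(ND)^{-3}\mathbb Z\cap[-1,1]$. Consider pairs $(c',c'')$ of grid vectors with disjoint supports, whose union $J$ has size $s$, and with $\|c''\|_\infty\le2/s$. There are at most $e^{CsL}$ such pairs.

For each pair, let $y$ be the maximizer of least norm in $F(c'',(Zc')_I)$. Condition on the patterns of the columns in the support of $c'$, and apply Step 1 and (7) with $u=C'sL$. Since $\|c''\|\le2/\sqrt s$, w.h.p. all pairs satisfy

$$\langle y,Zc'\rangle=0,\qquad\langle y,Zc''\rangle\ge C^{-1}\sqrt{p\kappa}\,\|c''\|-C\Delta_b.\tag{8}$$

The vector $y$ depends only on the patterns of the columns in $J$. Condition on these, and apply (7) to the single vector $y$. By another union bound, w.h.p. $\langle y,Z\sigma\rangle\lesssim s\Delta_b$ for all pairs and all $\{0,\pm1\}$-vectors $\sigma$ that vanish on $J$ and have at most $s$ nonzero entries. Taking convex combinations of the vectors $\sigma/s$ gives

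$$\langle y,Zc'''\rangle\lesssim\Delta_b\quad\text{whenever }c'''_J=0,\ \|c'''\|_\infty\le1/s,\ \|c'''\|_1\le1.\tag{9}$$

*Step 3: arbitrary $c$.* Let $c\ne0$ be a grid vector with $\|c\|_1\le1$. Choose $s$ to maximize $s(c_s^*)^2$, so that $\|c\|^2\lesssim Ls(c_s^*)^2$. Split $c=c'+c''+c'''$ by the rank of the absolute values: ranks below $\lceil s/2\rceil$, ranks from $\lceil s/2\rceil$ to $s$, and the rest. Then

$$\|c''\|_\infty\le2/s,\qquad\|c''\|^2\gtrsim\|c\|^2/L,\qquad\|c'''\|_\infty\le1/s .$$

By (8) and (9), some $y\in\mathcal Y$ has $\langle y,Zc\rangle\ge C^{-1}\sqrt{p\kappa/L}\,\|c\|-C\Delta_b$.

Rounding toward zero extends this to all $c$ with $\|c\|_1\le1$, because the columns of $Z$ have norm at most $1$ and $\Delta_b\ge1/D$. By homogeneity, every $c$ has a $y\in\mathcal Y$ with

$$\sqrt{p\kappa/L}\,\|c\|\lesssim|\langle y,Zc\rangle|+\Delta_b\|c\|_1 .$$

Since $Zc=(x-pYc)-(x-Ac)$, the definition of $\mathcal Y$ gives

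$$|\langle y,Zc\rangle|\le C_1\nu\sqrt{L/p}\,\big(1+p\|c\|_1\big)+\|(x-Ac)_I\|.$$

Finally, $\Delta_b/p\lesssim\nu\sqrt{L/p}\,\big(1+\nu L/(p\sqrt\kappa)\big)$. Combining the last three inequalities and squaring proves the lemma. ∎

### 5.1 Proof of Theorems 1 and 6

By Chernoff's bound, w.h.p. $p/2\le\|Px_j\|^2\le2p$ for all $j$. Since $\Omega$ is independent of $Z$, Lemmas 2 and 3 apply conditionally on $\Omega$, with $I=\Omega$ and $\kappa=p$. Put $\varepsilon=\alpha+L\tau$.

*The comparison vector.* We have $x-Aw/p=(x-Yw)-Zw/p$. Apply (7) with $b=1$ and $u=CL$, and use $\nu^2L^2\lesssim p^2$. This gives, w.h.p.,

$$\|Zw\|^2\lesssim p\|w\|^2,\qquad\|PZw\|^2\lesssim p^2\|w\|^2.$$

The entries of $x-Yw$ are at most $2\nu B$ in absolute value, so Chernoff's bound gives $\|P(x-Yw)\|^2\lesssim p\alpha+\nu^2B^2L$ w.h.p. Hence

$$\|x-Aw/p\|^2\lesssim\alpha,\qquad\|P(x-Aw/p)\|^2\lesssim p\varepsilon.\tag{10}$$

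*The coefficients.* Let $c$ be optimal and put $g=x-Ac$. In either theorem, the objective at $w/p$ is $\lesssim B/p+\lambda p\varepsilon=2B/p$. Therefore

$$p\|c\|_1\lesssim B,\qquad\|Pg\|^2\lesssim p\varepsilon .$$

We also have $p\|c\|^2\lesssim\eta$, for the following $\eta\ge\varepsilon$. In Theorem 6, the ridge term gives this with $\eta=\varepsilon$. In Theorem 1, Lemma 3 gives it with

$$\eta=L\varepsilon+L^2\tau\Big(1+\frac{\mu L^2}{p^3D}\Big).$$

*The error.* Write $g=f-Zc$, where $f=x-pYc$ satisfies $\|f\|_\infty\lesssim\nu B$.

If $\sqrt p\,\|Pf\|\le\|f\|_\infty$, then $\|Pf\|^2\lesssim p\tau$. Otherwise $y=Pf/\|Pf\|$ lies in $\mathcal Y_{\sqrt p}$, and Lemma 2 gives

$$\|Pf\|=\langle y,g+Zc\rangle\lesssim\|Pg\|+p\sqrt L\,\|c\|+\nu\sqrt p\,L\|c\|_1 .$$

In both cases $\|Pf\|^2\lesssim p(L\eta+L^2\tau)$. Lemma 4, applied to $X$ and $\Omega$, then gives $\|f\|^2\lesssim L\eta+L^3\tau$.

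Lemma 2 with $I=[D]$ and $\kappa=b=1$ gives $\|Zc\|^2\lesssim L\eta+L^2\tau$. Thus $\|g\|^2\lesssim L\eta+L^3\tau$, which proves both theorems. ∎

### 5.2 Proof of Theorem 3

Let $e=Px-px$. Then

$$\langle a_j,e\rangle=\sum_i\xi_{ij}(\xi_{i1}-p)X_{ij}X_{i1}.$$

The terms are independent, centered and bounded by $\nu^2$, and the variance of the sum is at most $p^2\nu^2$. By Bernstein's inequality and (3), w.h.p. $\|A^\top e\|_\infty\le Cp\nu\sqrt L=1/\lambda$.

Comparing the objective (1) at $c$ and at $w$ gives

$$\begin{aligned}\|px-Ac\|^2&\le\|px-Aw\|^2+2\langle e,A(c-w)\rangle+\tfrac2\lambda\big(\|w\|_1-\|c\|_1\big)\\&\le\|px-Aw\|^2+4B/\lambda .\end{aligned}$$

Divide by $p^2$ and use (10). ∎

### 5.3 Proof of Theorems 2(i) and 4(i)

By Lemma 6 and the diagonal condition, w.h.p. we may take $\mu=CL$. Let $Y_1$ consist of the $M$ other points of $\mathcal S_1$, and let $\Pi$ be the projector onto $\mathcal S_1$. By Lemma 7, w.h.p. $Y_1Y_1^\top\succeq\frac M{2d}\Pi$.

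The least-norm solution of $Y_1w=x$ then has $\|w\|^2\le2d/M$, and hence $\|w\|_1\le\sqrt{2d}$. So (3) holds with $B=\sqrt{2d}$ and $\alpha=2d/(pM)$, and $\tau\lesssim L\theta$. Apply Theorems 1 and 3 conditionally on $X$. ∎

### 5.4 Proof of Theorems 2(ii), 4(ii) and 4(iii)

We first collect events that do not involve $\lambda$ or $t$. From Step 2 onward the argument is deterministic.

*Step 1: the events.* By Lemma 6 and Chernoff's bound, w.h.p. we may take $\nu^2=CL/D$, and

$$|\Omega|\le2pD,\qquad\|Px\|^2\le2p,\qquad\|Qx_j\|^2\ge1/4\ \text{ for all }j.$$

For $j\ge2$, write $\langle Qx,a_j\rangle=p\langle Qx,x_j\rangle+\langle Qx,a_j-px_j\rangle$. Lemma 6 bounds the first term by $Cp\sqrt{L/d}$. Bernstein's inequality bounds the second by $C(\nu\sqrt{pL}+\nu^2L)$. By (4), w.h.p.

$$\|A^\top Qx\|_\infty\lesssim p\sqrt{L/d}.\tag{11}$$

A zero-filled point $a$ from $\mathcal S_1$ has second moment

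$$\Sigma=\frac{p^2}{d}\Pi+\frac{p(1-p)}d\operatorname{diag}(\Pi)\ \succeq\ \frac{p^2}d\Pi+\frac p{4D}\,\mathrm{Id}.$$

Let $\tilde a=a\mathbf 1_{\{\|a\|^2\le2p\}}$, with second moment $\tilde\Sigma$. Since $\|a\|\le1$ and $\mathbb P[\|a\|^2>2p]\le p/(8D)$, we have $\tilde\Sigma\succeq\Sigma/2$. It follows that $\tilde a^\top\tilde\Sigma^{-1}\tilde a\le16D$.

By Lemma 7, w.h.p. the average of $a_ja_j^\top$ over the $M$ points of $\mathcal S_1$ dominates $\Sigma/4$. Every $v\in\mathcal K$ then has $v^\top\Sigma v\le4$, so $|\langle x,v\rangle|\lesssim\sqrt d/p$ and $\|v\|\lesssim\sqrt{D/p}$. Using (4), we obtain

$$\|v\|\le D,\qquad|\langle Qx,v\rangle|\le|\langle x,v\rangle|+\|Px\|\,\|v\|\lesssim\sqrt D\qquad(v\in\mathcal K).\tag{12}$$

We also assume the conclusions of three lemmas:

- Lemma 1, conditionally on $(x,\Omega)$, for $\mathcal V_1=\operatorname{range}(P)+\operatorname{span}(x)$ and $\mathcal V_2=\operatorname{span}(x,Px)$.
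- Lemma 3, conditionally on $(X,\Omega)$, for $I=\Omega^c$ and $\kappa=1/2$.
- Lemma 4, conditionally on $(X,A)$, for the matrix $[x,A]$ and $I=\Omega^c$.

*Step 2: few neighbors force a large error.* Let $c$ solve (1) or (2) at some $\lambda$. Put $v=\lambda(Px-Ac)$ in the first case and $v=\lambda P(x-Ac)$ in the second. In both cases optimality means $A^\top v\in\partial\|c\|_1$. Hence $v\in\mathcal K$, and $c$ has at most $s:=s(v)$ nonzero entries.

Fix $t\in\mathbb R$ and put

$$\tilde c=tc,\qquad g=x-A\tilde c,\qquad\varepsilon=\|Qg\|^2.$$

We may assume $\varepsilon\le L^{-2}$, since otherwise all three claims hold. Then

$$\langle Qx,A\tilde c\rangle\ge\|Qx\|^2-\sqrt\varepsilon\ge1/8.\tag{13}$$

In particular $t\ne0$, and (11) gives $p\|\tilde c\|_1\gtrsim\sqrt{d/L}\ge1$.

By (4), $L^2\nu^2/p^2\lesssim1$. Lemma 3 and the inequality $\|\tilde c\|_1^2\le s\|\tilde c\|^2$ therefore give

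$$p\|\tilde c\|_1^2\lesssim sL\varepsilon+\frac{sL^3}{D}\,p\|\tilde c\|_1^2 .$$

If $s\lesssim D/L^4$, the last term can be absorbed on the left. Thus

$$s\lesssim D/L^4\quad\Longrightarrow\quad\frac d{pL}\lesssim p\|\tilde c\|_1^2\lesssim sL\varepsilon.\tag{14}$$

*Step 3: PZF-SSC.* Here $v\in\mathcal V_1$. Lemma 1 and $p\le L^{-5}$ give $s\lesssim pDL\le D/L^4$. By (14), $\varepsilon\gtrsim d/(p^2DL^3)$. This proves Theorem 2(ii).

*Step 4: for ZF-SSC, a small error forces few neighbors.* Here $Qv=-(\lambda/t)QA\tilde c$. By (12) and (13), $|\lambda/t|\lesssim\sqrt D$. Moreover,

$$v=\lambda Px-\frac\lambda t\,x+\frac\lambda t\,g .$$

Hence $\operatorname{dist}(v,\mathcal V_1)^2\lesssim D\varepsilon$ and $\operatorname{dist}(v,\mathcal V_2)^2\lesssim D\|g\|^2$. Lemma 1, applied to each subspace, gives

$$s\lesssim pDL+pDL^3\varepsilon\lesssim pDL,\qquad\qquad s\lesssim L+pDL^3\|g\|^2.\tag{15}$$

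*Step 5: the missing coordinates.* Let $p\le L^{-5}$. The first bound in (15) allows us to use (14). Together with Lemma 4, this gives

$$\|g\|^2\lesssim\varepsilon+\frac{L^4}{D}\|\tilde c\|_1^2\lesssim\varepsilon+\frac{L^5s\,\varepsilon}{pD}\lesssim L^6\varepsilon .$$

The second bound in (15) becomes $s\lesssim L+pDL^9\varepsilon$. Substituting into (14),

$$\frac d{pL^2}\lesssim L\varepsilon+pDL^9\varepsilon^2 .$$

The left side is at least $L$, while $L\varepsilon\le1/L$. Therefore $\varepsilon^2\gtrsim\theta/L^{11}$, which proves Theorem 4(ii).

*Step 6: all coordinates.* Let $p\le1/2$. Since $\sqrt\theta\le1/L$, we may assume $\|g\|^2\le L^{-7}$. The second bound in (15) gives $s\lesssim D/L^4$, because $D\ge L^6$. Then (14), (15) and $\varepsilon\le\|g\|^2$ give

$$\frac d{pL^2}\lesssim L\|g\|^2+pDL^3\|g\|^4 .$$

As in Step 5, the first term is negligible. So $\|g\|^4\gtrsim\theta/L^5$, which proves Theorem 4(iii). ∎

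## 6 Conclusions

The vector that PZF-SSC removes from the objective estimates the missing entries. One Lasso problem per column therefore completes a union of subspaces approximately, without clustering it. Penalizing that vector, as ZF-SSC does, raises the best attainable error from $\theta$ to $\sqrt\theta$.

The powers of $L$ are not optimized, and the separation is asymptotic. For $L^{-5}<p\le1/2$, we have proved it only for the error on all coordinates. For $p$ below $D^{-1/3}$, we do not know whether PZF-SSC attains the rate $\theta$ without the ridge term of §4. Our lower bounds concern these two methods and not all efficient algorithms. For computational barriers in the related problem of clustering mixtures with missing entries, see [23].

## Appendix

Besides the scalar inequalities of Hoeffding, Bernstein and Chernoff, we use four facts. The first is a one-sided sampling bound in the style of [17], [18]. We include a proof, based on Maurey's empirical method.

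**Lemma 4.** Let $G\in\mathbb R^{D\times N}$ be fixed, with $|G_{ij}|\le\nu$. Let $I$ contain each row independently with probability $\kappa$. Then w.h.p., for all $c$,

$$\kappa\|Gc\|^2\lesssim\|(Gc)_I\|^2+\nu^2L^3\|c\|_1^2 .$$

*Proof.* Take $\nu=\|c\|_1=1$ and put $u=Gc$. Let $\gamma$ range over the values $2^{-k}$ with $0\le k\le\lceil\log_2D\rceil$. Let $\mathcal F_\gamma$ be the set of averages of $\lceil CL/\gamma^2\rceil$ signed columns of $G$, so that $\log|\mathcal F_\gamma|\lesssim L^2/\gamma^2$.

Sample signed columns with probabilities $|c_j|$. Hoeffding's inequality shows that some $f\in\mathcal F_\gamma$ has $\|f-u\|_\infty\le\gamma/4$. The set $E_f=\{i:|f_i|\ge3\gamma/4\}$ then satisfies

$$\{i:|u_i|\ge\gamma\}\subset E_f\subset\{i:|u_i|\ge\gamma/2\}.$$

By Chernoff's bound, w.h.p. $\kappa|E_f|\le2|E_f\cap I|+CL^2/\gamma^2$ for all $\gamma$ and all $f\in\mathcal F_\gamma$. Multiply by $\gamma^2$ and sum over the $O(L)$ levels. Coordinates below the last level contribute at most $1$ to $\|u\|^2$. ∎

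**Lemma 5 (Talagrand's inequality; follows from Theorems 1.1 and 1.2 in [19]).** Let $\xi_k$ be independent random variables, and let $F=\sup_f\sum_kf_k(\xi_k)$ over a countable family. Suppose that $\mathbb Ef_k(\xi_k)=0$, $|f_k|\le R$ and $\sum_k\mathbb Ef_k(\xi_k)^2\le V$ throughout the family. Then with probability at least $1-2e^{-u}$,

$$|F-\mathbb EF|\le\tfrac12\mathbb EF+C\big(\sqrt{Vu}+Ru\big).$$

By continuity, this also covers the compact families used in (7).

**Lemma 6 (Lemma 2.2 in [20]; Lemma 5.3.2 in [21]).** If $z$ is uniform on $\mathbb S^{d-1}$ and $\|f\|=1$, then $\mathbb P[|\langle z,f\rangle|\ge r]\le2e^{-dr^2/2}$. If $\Pi$ projects onto a uniformly random $d$-dimensional subspace of $\mathbb R^D$, then each $\Pi_{ii}$ lies in $[d/(2D),\,2d/D]$ with probability at least $1-2e^{-d/C}$.

**Lemma 7 (Follows from Theorem 1.1 in [22]).** Let $z_1,\dots,z_M\in\mathbb R^k$ be independent, with $\mathbb Ez_jz_j^\top=\mathrm{Id}$ and $\|z_j\|^2\le R$. Then $\sum_jz_jz_j^\top\succeq\frac M2\mathrm{Id}$ with probability at least $1-ke^{-M/(8R)}$.
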